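# Compression Becomes Unstable near the Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Source coding maps data to a short bit string. When the data are edited, one would like few stored bits to change. For lossy compression within $\varepsilon$ of the rate–distortion limit, coding in short blocks rewrites $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits per edit, but it has been open whether this cost must grow at all. We show that it must be $\Omega(1/\varepsilon)$, even on average. The bound holds for arbitrary encoders and decoders, every finite memoryless source, every finite distortion measure and every interior distortion level. The proof loosely resembles a recent identifiability argument for domain transfer, in which a sparse Jacobian reduces a high-dimensional map to finitely many scalar candidates. We further show that lossless compression behaves in the opposite way. Every finite memoryless source can be compressed to its entropy with a constant update cost, a property previously established for a dense set of sources.

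## 1 Introduction

Source coding aims to represent data by as few bits as possible, either exactly or up to a prescribed distortion. Stored data often change, and each changed bit of the representation must then be rewritten or transmitted. This motivates encoders that turn a one-symbol edit into a small edit of the codeword. They are called *smooth* (Montanari & Mossel, 2008) or *update-efficient* (Mazumdar et al., 2014).

### 1.1 Update Cost and the Gap to Optimality

If a fixed gap $\varepsilon$ to the optimal rate is tolerated, the update cost can be made independent of the data length: one cuts the data into blocks and encodes each separately. However, the blocks must grow as $\varepsilon\to0$. The question is whether a better encoder can avoid the resulting cost.

Mazumdar et al. (2014) left this question open for lossy compression. Lower bounds are difficult because each stored bit may depend on the entire input, and the decoder may send neighboring codewords to unrelated reconstructions.

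### 1.2 Contributions

*(i) The Update Cost of Lossy Compression.* We prove that every $\varepsilon$-optimal lossy code changes $\Omega(1/\varepsilon)$ bits per edit on average. Hence block coding is optimal up to one logarithmic factor. To our knowledge, no lower bound tending to infinity was known for unrestricted codes.

*(ii) Constant Update Cost for Lossless Compression.* For every finite memoryless source, we attain the entropy with a bounded worst-case update cost. The codeword is only $O(\log N)$ bits longer than that of an unconstrained code for $N$ symbols. The result also covers Markov random fields with bounded degree and uniformly nondegenerate conditional laws.

**Notation.** Logarithms, entropies $H$ and divergences $\mathrm{KL}$ are in base two, and $\ln$ is the natural logarithm. We write $[N]=\{1,\dots,N\}$, $\mathrm{dist}$ for Hamming distance, $|v|$ for Hamming weight, and $x_{\mathcal S}$ for the restriction of $x$ to $\mathcal S$.

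## 2 Background

### 2.1 Lossy Compression and Update Cost

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets, $p$ a distribution with full support on $\mathcal X$, and $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ a distortion measure. The data are $x\sim p^{\otimes N}$. A code consists of an encoder $f:\mathcal X^N\to\{0,1\}^M$ and a decoder $g:\{0,1\}^M\to\mathcal Y^N$. We write $\hat x=g(f(x))$.

The rate–distortion function $R(D)$ is the least mutual information of a pair $(X,Y)$ with $X\sim p$ and $\mathbb E\rho(X,Y)\le D$. A code is *$\varepsilon$-optimal* if
$$
\frac MN\le R(D)+\varepsilon,\qquad \frac1N\sum_{i=1}^N\mathbb E\rho(x_i,\hat x_i)\le D+\varepsilon .
$$

**Definition 2.1 (Update cost).** The worst-case and average update costs of $f$ are
$$
L(f)=\max_{\mathrm{dist}(x,x')=1}\mathrm{dist}(f(x),f(x')),\qquad \bar L(f)=\mathbb E\,\mathrm{dist}(f(x),f(x^{(i)})),
$$
where $i$ is uniform on $[N]$ and $x^{(i)}$ is obtained by redrawing $x_i$ from $p$.

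Clearly $\bar L(f)\le L(f)$. Both quantities measure the column sparsity of the discrete Jacobian of $f$.

### 2.2 Prior Art: Short Blocks and Sparse Graphs

Lossy block codes of length $b$ attain a gap of $O(b^{-1}\log b)$ (Pilc, 1968; Zhang et al., 1997). This gives the upper bound $O(\varepsilon^{-1}\log(1/\varepsilon))$ noted by Mazumdar et al. (2014). Existing converse results restrict the code. They concern linear encoders (Ancheta, 1978), sparse linear decoders (Kudekar & Urbanke, 2008), or stored bits that each read few symbols (Mazumdar & Pal, 2017).

For lossless compression of biased bits, linear encoders need degrees of order $\log(1/\varepsilon)$, because sparse parity checks are slightly biased (Gallager, 1963; Sason & Urbanke, 2003). Montanari & Mossel (2008) overcame this obstruction with nonlinear checks, for a dense set of memoryless sources.

### 2.3 Domain Transfer and Compression

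Shrestha et al. (2026) showed that a transfer map between two distributions can be identified from one aligned pair. In their argument, Jacobian sparsity reduces the ambiguity to coordinate-wise maps. Distribution matching then leaves finitely many such maps, and the aligned pair excludes the wrong ones. They also measure Jacobian sparsity by perturbing a random mask of coordinates at once.

A near-optimal lossy code also solves a distribution matching problem. Given the codeword, the data must nearly follow the optimal backward channel (see, e.g., Kostina & Verdú, 2015). We give a loosely analogous three-step argument under this constraint, using a random mask to obtain the scalar maps. This time no candidate survives. The theorem of Shrestha et al. concerns differentiable invertible maps, whereas ours concerns codes on finite alphabets.

## 3 A Sparsity Obstruction to Lossy Compression

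Let
$$
D_{\min}=\sum_a p(a)\min_y\rho(a,y),\qquad D_{\max}=\min_y\sum_a p(a)\rho(a,y).
$$

**Assumption 3.1 (Interior distortion level).** $D_{\min}<D<D_{\max}$.

No code has distortion below $D_{\min}$, and $D_{\max}$ is attained without storing anything. For fair bits under Hamming distortion, the assumption reads $0<D<1/2$.

**Theorem 3.2 (Update cost of lossy compression).** Under Assumption 3.1, there are $c,C,\varepsilon_0>0$, depending only on $(p,\rho,D)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(a) Every $\varepsilon$-optimal code, of any length $N$, satisfies $\bar L(f)\ge c/\varepsilon$.

(b) For all sufficiently large $N$, some $\varepsilon$-optimal code satisfies $L(f)\le C\varepsilon^{-1}\log(1/\varepsilon)$.

Part (a) is the new result. Part (b) is the classical block construction, included to cover the same generality. In particular, a code with gap $O(N^{-1}\log N)$ rewrites $\Omega(N/\log N)$ bits after an average edit.

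Appendix A contains the full proof. We outline part (a) here.

*Proof sketch.* Suppose that $\varepsilon\bar L(f)$ is small. Draw a mask $\mathcal S$ of fewer than $K\varepsilon N$ coordinates, with $K$ a large constant, and a coordinate $i\notin\mathcal S$.

*Step 1: Sparsity yields a scalar map.* Redrawing the masked entries changes a small fraction of the codeword. An entropy argument shows that it also changes a small fraction of the reconstruction, whatever the decoder is. Thus $\hat x_i=\phi(x_i)$ with high probability, for a random map $\phi:\mathcal X\to\mathcal Y$ that uses neither $x_i$ nor $x_{\mathcal S}$.

*Step 2: Distribution matching leaves only constant maps.* Reveal the codeword and all entries outside $\mathcal S\cup\{i\}$. For a suitable mask size, $x_i$ still nearly follows the backward channel, which gives positive probability to every letter. Therefore $\phi$ must usually send every letter to $\hat x_i$.

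*Step 3: One aligned pair excludes the constant maps.* If $\phi$ is constant, the pair $(x_i,\phi(x_i))$ has expected distortion at least $D_{\max}$. This contradicts $D<D_{\max}$. ∎

## 4 Smooth Lossless Compression

In lossless compression the backward channel is deterministic, so Step 2 no longer excludes the identity map. We show that the update cost is then bounded. In this section $x\in\mathcal X^N$ has a general law $P$, and $q=|\mathcal X|\ge2$.

**Assumption 4.1 (Local randomness at level $\theta$).** There are $\pi\in(0,1)$, a set $\mathcal I\subseteq[N]$ with $\pi|\mathcal I|\ge\theta N$, and pairwise disjoint sets $\partial i\subseteq[N]\setminus\mathcal I$ for $i\in\mathcal I$, with the following property. Given the entries outside $\mathcal I$, those in $\mathcal I$ are independent, the law of $x_i$ depends only on $x_{\partial i}$, and its largest atom is at most $1-\pi$.

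A nonconstant memoryless source satisfies this with $\mathcal I=[N]$ and $\theta=\pi=1-\max_a p(a)$. Consider also a positive Markov random field of maximum degree $\Delta$ whose single-site conditional laws have atoms at most $1-\pi$. Choosing vertices at mutual distance at least three gives $\theta=\pi/(1+\Delta^2)$.

**Theorem 4.2 (Smoothing a lossless code).** Fix $q\ge2$, $\theta\in(0,1)$ and $\sigma\ge2$, and let $N$ be large in terms of them. Suppose that Assumption 4.1 holds, and that some code with $M_0\le\sigma\theta N$ bits recovers $x$ with error probability $\delta$. Then some code with at most $M_0+3\log N+2$ bits has error probability at most $\delta+8/N$ and
$$
L(f)\le C_0\big(\sigma+\log\sigma\cdot\log(q/\theta)\big),
$$
where $C_0$ is an absolute constant.

For a memoryless source, $H(p)\le\pi\log(eq/\pi)$. We may therefore take $M_0=NH(p)+o(N)$ and $\sigma=\log(4q/\pi)$. The entropy is then attained with vanishing error and $L(f)=O(\sigma\log\sigma)$.

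This dependence on $\pi$ is nearly optimal. For any code attaining the entropy, Fano's inequality gives $H(f(x))\ge M-o(N)$. Two independent codewords thus differ in $M/2-o(N)$ places on average, while their inputs differ in at most $2\pi N$. Hence
$$
L(f)\ge \frac{H(p)}{4\pi}-o(1)\ge\frac14\log\frac1\pi-o(1).
$$

The main ingredient of Theorem 4.2 is a sparse-Jacobian map that nearly matches the uniform distribution.

**Proposition 4.3 (Sparse distribution matching).** Under Assumption 4.1 and for large $N$, there are an even integer $r\ge\theta N/70$ and a map $U:\mathcal X^N\to\{0,1\}^r$ such that $L(U)\le2$ and $\Pr(U(x)=y)\le2^{1-r}$ for every $y$.

The entropy loss is at most one bit in total, whereas short parity checks lose a constant amount per bit. Our encoder adds a sparse linear image of $U(x)$ to a sparse random hash of $x$. Both results are proved in Appendix B.

## 5 Conclusion

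We determined, up to a logarithmic factor, how the update cost of compression depends on the gap to optimality. At every interior distortion level, it lies between constant multiples of $1/\varepsilon$ and $\varepsilon^{-1}\log(1/\varepsilon)$. For lossless compression it stays bounded.

**Limitations.** First, we do not know whether the logarithm in Theorem 3.2(b) is necessary. Second, the lossy bound is proved only for memoryless sources on finite alphabets. Third, Theorem 4.2 bounds the number of rewritten bits and does not provide an efficient decoder.

## References

- Ancheta, T. Bounds and techniques for linear source coding (thesis abstract). *IEEE Trans. Inf. Theory*, 1978.
- Csiszár, I. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
- Csiszár, I. and Körner, J. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., 2011.
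- Gallager, R. *Low-Density Parity-Check Codes*, 1963.
- Gallager, R. *Information Theory and Reliable Communication*, 1968.
- Hsu, C.-H. and Anastasopoulos, A. Capacity-achieving codes with bounded graphical complexity and maximum likelihood decoding. *IEEE Trans. Inf. Theory*, 2010.
- Keane, M. and Smorodinsky, M. A class of finitary codes. *Israel J. Math.*, 1977.
- Knuth, D. and Yao, A. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.
- Kostina, V. and Verdú, S. The output distribution of good lossy source codes. *ITA Workshop*, 2015.
- Kudekar, S. and Urbanke, R. Lower bounds on the rate-distortion function of individual LDGM codes. *Int. Symp. Turbo Codes*, 2008.
- Mazumdar, A., Chandar, V., and Wornell, G. Update-efficiency and local repairability limits for capacity approaching codes. *IEEE J. Sel. Areas Commun.*, 2014.
- Mazumdar, A. and Pal, S. Semisupervised clustering, AND-queries and locally encodable source coding. *NeurIPS*, 2017.
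- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Montanari, A. and Mossel, E. Smooth compression, Gallager bound and nonlinear sparse-graph codes. *ISIT*, 2008.
- Pfister, H., Sason, I., and Urbanke, R. Capacity-achieving ensembles for the binary erasure channel with bounded complexity. *IEEE Trans. Inf. Theory*, 2005.
- Pilc, R. The transmission distortion of a source as a function of the encoding block length. *Bell Syst. Tech. J.*, 1968.
- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Sason, I. and Urbanke, R. Parity-check density versus performance of binary linear block codes over memoryless symmetric channels. *IEEE Trans. Inf. Theory*, 2003.
- Shrestha, S., Timilsina, S., Nguyen, H.-S., and Fu, X. Domain transfer becomes identifiable via a single alignment. *ICML*, 2026.
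- Zhang, Z., Yang, E.-H., and Wei, V. The redundancy of source coding with a fidelity criterion, part one: known statistics. *IEEE Trans. Inf. Theory*, 1997.

## Appendix A. Proof of Theorem 3.2

Merging letters of $\mathcal Y$ if necessary, we assume that the functions $\rho(\cdot,y)$ are distinct. Assumption 3.1 ensures that at least two letters remain.

We use the standard optimality conditions for $R(D)$ (Gallager, 1968, Section 9.4; Csiszár, 1974). Under Assumption 3.1, there are $s>0$ and a distribution $Q$ on $\mathcal Y$ such that, with
$$
\lambda(a)=\Big(\sum_yQ(y)2^{-s\rho(a,y)}\Big)^{-1},\qquad W_y(a)=p(a)\lambda(a)2^{-s\rho(a,y)},
$$
the following hold:

- $\sum_aW_y(a)\le1$ for every $y\in\mathcal Y$.
- The channel $V(y\mid a)=\lambda(a)Q(y)2^{-s\rho(a,y)}$ has expected distortion $D$ under $p$.
- $R(D)=\sum_ap(a)\log\lambda(a)-sD$.

Set $\omega=\min_{a,y}W_y(a)$, $\gamma=\min_{y\ne y'}\|W_y-W_{y'}\|_1$ and $\rho_{\max}=\max\rho$. All three are positive.

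For every distribution $\mu$ on $\mathcal X$,
$$
\mathrm{KL}(\mu\|W_y):=\sum_a\mu(a)\log\frac{\mu(a)}{W_y(a)}\ge\tfrac12\|\mu-W_y\|_1^2. \tag{1}
$$
This is Pinsker's inequality, applied after placing the missing mass of $W_y$ on an extra letter.

### A.1 The Lower Bound

Let $K\ge1$, $0<c\le1/K$ and $\varepsilon\le1/(2K)$. Suppose that an $\varepsilon$-optimal code has $\bar L(f)\le c/\varepsilon$. Put
$$
\tau=Kc,\qquad \eta=\tau\log(1/\tau)+2\tau(R(D)+1).
$$

For an integer $0\le m<K\varepsilon N$, draw $(i,\mathcal S)$ uniformly among the pairs with $|\mathcal S|=m$ and $i\notin\mathcal S$, independently of $x$. Let $\mathcal O=[N]\setminus(\mathcal S\cup\{i\})$. Draw a further independent $\tilde x\sim p^{\otimes N}$, and let $x'$ equal $\tilde x$ on $\mathcal S$ and $x$ elsewhere. Write $z=f(x)$, $z'=f(x')$ and $\hat x'=g(z')$.

We need two lemmas, proved in Section A.2.

**Lemma A.1 (Masked distribution matching).** Let $P_1$ be the conditional law of $x_i$ given $(i,\mathcal S,x_{\mathcal O},z)$. For some integer $0\le m<K\varepsilon N$,
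$$
\mathbb E\|P_1-W_{\hat x_i}\|_1\le\xi:=\sqrt{2(1+s)/K}.
$$

**Lemma A.2 (Stable reconstruction).** For every integer $0\le m<K\varepsilon N$,
$$
w:=\Pr(\hat x_i\ne\hat x_i')\le\frac4\gamma\sqrt{(1+s)\varepsilon+\eta}.
$$

Fix $m$ as in Lemma A.1.

**1. The scalar map.** For $a\in\mathcal X$, replace the $i$th entry of $x'$ by $a$, apply $g\circ f$, and call the $i$th output $\phi(a)$. The map $\phi$ is determined by $\mathcal G=(i,\mathcal S,x_{\mathcal O},\tilde x)$. Since $x_i'=x_i$, we have $\phi(x_i)=\hat x_i'$. Hence $\Pr(\phi(x_i)\ne\hat x_i)=w$.

**2. Distribution matching.** The vector $\tilde x$ is independent of $(i,\mathcal S,x)$, so the law of $x_i$ given $(\mathcal G,z)$ is $P_1$. Both $\phi$ and $\hat x_i$ are determined by $(\mathcal G,z)$. If $\phi$ is not constant, some letter $a$ has $\phi(a)\ne\hat x_i$, and then
$$
\Pr\big(\phi(x_i)\ne\hat x_i\mid\mathcal G,z\big)\ge P_1(a)\ge\omega-\|P_1-W_{\hat x_i}\|_1 .
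$$
Taking expectations gives
$$
\zeta:=\Pr(\phi\text{ is not constant})\le(w+\xi)/\omega .
$$

**3. The aligned pair.** Given $\mathcal G$ alone, $x_i$ has law $p$. Whenever $\phi$ is constant, it follows that $\mathbb E[\rho(x_i,\phi(x_i))\mid\mathcal G]\ge D_{\max}$. Since $i$ is uniform,
$$
D+\varepsilon\ge\mathbb E\rho(x_i,\hat x_i)\ge(1-\zeta)D_{\max}-\rho_{\max}w .
$$
Consequently,
$$
D_{\max}-D\le\varepsilon+\rho_{\max}\Big(w+\frac{w+\xi}{\omega}\Big). \tag{2}
$$

First choose $K$ so that $\rho_{\max}\xi/\omega\le(D_{\max}-D)/2$. With $K$ fixed, the bound of Lemma A.2 tends to zero as $c,\varepsilon\to0$, uniformly in $N$ and in the code. Thus (2) fails for a sufficiently small $c$ and all sufficiently small $\varepsilon$. This proves part (a). ∎

### A.2 Proofs of Lemmas

Let $\Gamma=\sum_j\mathbb E\log(1/W_{\hat x_j}(x_j))$. The formulas for $W_y$ and $R(D)$, together with the distortion bound, give
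$$
\Gamma\le N\big(H(p)-R(D)+s\varepsilon\big).
$$
Also $H(x\mid z)\ge NH(p)-M$. Therefore
$$
\Gamma-H(x\mid z)\le(1+s)\varepsilon N. \tag{3}
$$
If a random variable $v$ determines $z$, then for every fixed $j$,
$$
\mathbb E\,\mathrm{KL}(P_{x_j\mid v}\|W_{\hat x_j})=\mathbb E\log\frac1{W_{\hat x_j}(x_j)}-H(x_j\mid v). \tag{4}
$$

*Proof of Lemma A.1.* We reveal coordinates in random order, as in the pinning arguments of Montanari (2008) and Raghavendra & Tan (2012). For any ordering $(i_1,\dots,i_N)$, the chain rule, (3) and (4) give
$$
\sum_{k=1}^N\mathbb E\,\mathrm{KL}\big(P_{x_{i_k}\mid z,x_{i_1},\dots,x_{i_{k-1}}}\,\big\|\,W_{\hat x_{i_k}}\big)\le(1+s)\varepsilon N .
$$
Average over a uniform ordering. All terms are nonnegative, so one of the last $\lceil K\varepsilon N\rceil$ terms is at most $(1+s)/K$. Let $k$ be its index and put $m=N-k<K\varepsilon N$.

The pair $i=i_k$, $\mathcal S=\{i_{k+1},\dots,i_N\}$ has the required law, and the chosen term equals $\mathbb E\,\mathrm{KL}(P_1\|W_{\hat x_i})$. The claim follows from (1) and Jensen's inequality. ∎

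*Proof of Lemma A.2.* Pass from $x$ to $x'$ by redrawing the entries of $\mathcal S$ in uniformly random order. Each step has the law used in Definition 2.1. Hence
$$
\mathbb E|z\oplus z'|\le m\bar L(f)\le\tau N .
$$
For any random $v\in\{0,1\}^M$, comparison with the distribution $\tau^{|v|}(1+\tau)^{-M}$ gives
$$
H(v)\le\mathbb E|v|\log(1/\tau)+2\tau M .
$$
Applying this to $z\oplus z'$ for each value of $\mathcal S$ and averaging gives $H(z'\mid z,\mathcal S)\le\eta N$.

By (4) and subadditivity of entropy,
$$
\begin{aligned}
\sum_j\mathbb E\,\mathrm{KL}(P_{x_j\mid z,z',\mathcal S}\|W_{\hat x_j})
&\le\Gamma-H(x\mid z,z',\mathcal S)\\
&\le\Gamma-H(x\mid z)+H(z'\mid z,\mathcal S)\\
&\le\big((1+s)\varepsilon+\eta\big)N .
\end{aligned}
$$
Let $P_2$ be the law of $x_i$ given $(i,\mathcal S,z,z')$. Given $\mathcal S$, the index $i$ is uniform on at least $N/2$ coordinates and independent of $(x,x')$. Thus (1) yields
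$$
\mathbb E\|P_2-W_{\hat x_i}\|_1\le2\sqrt{(1+s)\varepsilon+\eta}.
$$
Given $(i,\mathcal S)$, the pair $(x,x')$ is exchangeable and $x_i=x_i'$. The same bound therefore holds for $\mathbb E\|P_2-W_{\hat x_i'}\|_1$. Since $\gamma w\le\mathbb E\|W_{\hat x_i}-W_{\hat x_i'}\|_1$, the triangle inequality completes the proof. ∎

### A.3 The Upper Bound

Let $V_t(y\mid a)\propto Q(y)2^{-t\rho(a,y)}$. For a distribution $\mu$ on $\mathcal X$, put
$$
I(\mu,t)=\sum_a\mu(a)\,\mathrm{KL}(V_t(\cdot\mid a)\|Q).
$$
Then $I(p,s)=R(D)$ and
$$
\partial_tI(p,s)=s\ln2\sum_ap(a)\operatorname{Var}_{V_s(\cdot\mid a)}\rho(a,\cdot)>0 .
$$
Indeed, if all these variances vanished, each $\rho(a,\cdot)$ would be constant on the support of $Q$, forcing $D\ge D_{\max}$.

The implicit function theorem gives a smooth $t(\mu)$ near $p$ with $t(p)=s$ and $I(\mu,t(\mu))=R(D)$. The joint law $\mu(a)V_{t(\mu)}(y\mid a)$ has mutual information at most $R(D)$. Its distortion $\Phi(\mu)$ is smooth, and $\Phi(p)=D$.

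Let $\mu$ be the empirical distribution of a word of length $b$, and suppose it is near $p$. Round the joint law to a joint type $J$ with first marginal $\mu$, changing each entry by at most $1/b$. This changes the information by $O(b^{-1}\log b)$ and the distortion by $O(1/b)$.

A uniform word from the second marginal type class of $J$ has joint type $J$ with a given word of type $\mu$ with probability at least $(b+1)^{-|\mathcal X||\mathcal Y|}2^{-bI(J)}$, where $I(J)$ is the mutual information of $J$ (Csiszár & Körner, 2011, Chapter 2). By a union bound, $b^{O(1)}2^{bR(D)}$ words cover the type class of $\mu$. The union of these codebooks over all types near $p$ needs $bR(D)+O(\log b)$ index bits.

Under this codebook, a word of type $\mu$ has distortion at most
$$
D+\nabla\Phi(p)\cdot(\mu-p)+O(\|\mu-p\|_2^2)+O(1/b).
$$
After enlarging the constant in the quadratic term, this also holds for types far from $p$. The expected distortion is therefore at most $D+O(1/b)$.

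Take $b=\lceil C_1\varepsilon^{-1}\log(1/\varepsilon)\rceil$ with $C_1$ large. Encode $\lfloor N/b\rfloor$ blocks separately and ignore the remainder. For large $N$ this code is $\varepsilon$-optimal and has $L(f)=O(b)$. ∎

## Appendix B. Proofs for Lossless Compression

### B.1 Proof of Proposition 4.3

The construction uses markers, as in Keane & Smorodinsky (1977), and carries rounding errors to longer words, in the spirit of Knuth & Yao (1976).

Condition on the entries outside $\mathcal I$. All probabilities in this subsection are conditional on them. For values of $x_{\partial i}$ of probability zero, fix any law for $x_i$ with atoms at most $1-\pi$, so that $U$ is defined on all of $\mathcal X^N$.

**1. Coins and sites.** For each $i\in\mathcal I$, add letters to a set in a fixed order until its probability first reaches $\pi/2$. That probability lies in $[\pi/2,1-\pi/2]$. Record whether $x_i$ belongs to the set.

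A *coin* is the parity of $\lceil5/\pi\rceil$ such indicators. The probabilities of its two values differ by at most $(1-\pi)^{5/\pi}\le2^{-6}$. Use disjoint indices for different coins, and group the coins into *sites* of eleven. A site uses at most $66/\pi$ indices, so for large $N$ we obtain an even number $r\ge\theta N/70$ of independent sites. Each coordinate of $x$ affects the values and laws at no more than one site.

Site $j$ carries three independent objects:

- A *base bit* $b_j$, made from one coin. Let $o_j$ be its likelier value, with $o_j=0$ in a tie, and put $\tau_{jj}=\Pr(b_j=o_j)-\frac12\in[0,2^{-7}]$.
- A *mark*, made from two coins. It is *open* for $00$, *close* for $01$, and *blank* otherwise. Each mark has probability at least $1/5$.
- A *label*, made from eight coins. Each label has probability at most $2^{-7}$.

**2. Corrections.** Let $j<k\le r$, $\ell=k-j+1$ and $v\in\{0,1\}^{k-j}$. Let $E_{jk}(v)$ be the event that site $j$ is open, site $k$ is close, all sites between are blank, $b_j=o_j$, and $(b_{j+1},\dots,b_k)=v$. This event has probability at least $15^{-\ell}$. The labels at $j,\dots,k$ split it into pieces of probability at most $2^{-7\ell}$.

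By induction on $k$, we choose a union $E^*_{jk}(v)$ of these pieces and a remainder $\tau_{jk}(v)$ such that
$$
\Pr(E^*_{jk}(v))=\tfrac12\tau_{j,k-1}(v^-)-\tau_{jk}(v),\qquad0\le\tau_{jk}(v)\le2^{-7\ell}. \tag{5}
$$
Here $v^-$ is $v$ without its last bit. The target $\frac12\tau_{j,k-1}(v^-)$ is at most $\frac12\,2^{-7(\ell-1)}\le15^{-\ell}$. Thus (5) is achieved by adding pieces in a fixed order until the next would exceed the target. This choice depends only on the laws at sites $j,\dots,k$.

Set $U_j=1-b_j$ if some $E^*_{jk}(v)$ occurs, and $U_j=b_j$ otherwise. For fixed $j$, these events are disjoint.

**3. Sparsity.** If site $j$ is not open, $U_j$ depends only on that site. If it is open, $U_j$ depends only on the sites from $j$ through the next nonblank one, or through $r$ if there is none. A change at one site can therefore affect only its own output and that of the last nonblank site before it. Hence $L(U)\le2$.

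**4. The output law.** Fix $y\in\{0,1\}^r$. Put $\mu_j=\Pr(U_j=y_j,\dots,U_r=y_r)$ and $\mu_{r+1}=1$. Abbreviate $\tau_{jk}=\tau_{jk}(y_{j+1},\dots,y_k)$. Let $e_j=-1$ if $y_j=o_j$, and $e_j=1$ otherwise.

The outputs after $j$ depend only on the sites after $j$. On $E^*_{jk}(v)$, none of the sites $j+1,\dots,k$ is open, so their outputs equal $v$. A correction moves probability from $U_j=o_j$ to $U_j=1-o_j$. Thus
$$
\mu_j=\big(\tfrac12-e_j\tau_{jj}\big)\mu_{j+1}+e_j\sum_{k=j+1}^r\big(\tfrac12\tau_{j,k-1}-\tau_{jk}\big)\mu_{k+1}.
$$
Let $\Delta_j=\mu_j-\frac12\mu_{j+1}$ for $j\le r$, and $\Delta_{r+1}=1$. Collecting the coefficient of each $\tau_{jk}$ gives
$$
\Delta_j=-e_j\sum_{k=j}^r\tau_{jk}\Delta_{k+1}.
$$
For $a_j=2^{r+1-j}|\Delta_j|$, the bounds on $\tau_{jk}$ imply
$$
a_j\le\sum_{k=j}^r2^{-6(k+1-j)}a_{k+1}\quad(j\le r),\qquad a_{r+1}=1 .
$$
Summing gives $\sum_ja_j\le1+\frac1{63}\sum_ja_j$, so $\sum_ja_j\le2$. By telescoping,
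$$
2^r\mu_1=\sum_{j=1}^{r+1}2^{r+1-j}\Delta_j\le2 .
$$
Averaging over the entries outside $\mathcal I$ completes the proof. ∎

### B.2 Proof of Theorem 4.2

Uniform bits play the role that punctured bits play in capacity-achieving codes of bounded degree (Pfister et al., 2005; Hsu & Anastasopoulos, 2010). Here Proposition 4.3 supplies them from the source itself.

Let $K=M_0+\log N$ and $\mathcal T=\{x:P(x)\ge2^{-K}\}$. The given code recovers at most $2^{M_0}$ words, so $\Pr(x\notin\mathcal T)\le\delta+1/N$. If $\mathcal T$ is empty, the claim is trivial. Otherwise $K\ge\theta N$, because $P(x)\le(1-\pi)^{|\mathcal I|}\le2^{-\theta N}$ for all $x$.

Let $M$ be the least even integer with $M\ge K+2\log N$. For large $N$ we have $\theta N\le M\le2\sigma\theta N$. Take $U$ and $r$ from Proposition 4.3, and set
$$
d=2\lceil M/r\rceil=O(\sigma),\qquad\Lambda=\log(q/\theta)\ge1,\qquad\kappa=\lceil40\Lambda\ln d\rceil .
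$$
Vector arithmetic below is over $\mathbb F_2$.

**1. Spreading the extracted bits.** Partition $[M]$ into $r/2$ possibly empty classes of even size at most $d$. A uniform permutation of $[M]$ gives a second such partition. Let $B$ be the $M\times r$ matrix whose columns indicate the classes, and let $\mathcal C=\{v:B^{\mathsf T}v=0\}$. The words of $\mathcal C$ have even weight, and $\mathcal C$ is closed under complementation.

A word of weight $2j\ge2$ that meets every class of one partition evenly is a union of $j$ within-class pairs. There are at most $\binom{Md/2}{j}\le(eMd/(2j))^j$ such words. The expected number of words of weight $2j$ in $\mathcal C$ is therefore at most
$$
\Big(\frac{eMd}{2j}\Big)^{2j}\Big/\binom M{2j}\le(ed)^{2j}.
$$
Since $d\ge2$, we can fix the permutation so that $\sum_{v\in\mathcal C}d^{-4|v|}\le3/2$. Using complementation for the words of weight above $M/2$, we obtain
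$$
\sum_{v\in\mathcal C}(1-2|v|/M)^{2n}\le3\qquad\text{for all integers }n\ge M\ln d. \tag{6}
$$

**2. The encoder.** Independently for each $(i,a)\in[N]\times\mathcal X$, let $A_{i,a}$ be a sum of $\kappa$ independent uniform unit vectors of $\mathbb F_2^M$. Define
$$
f(x)=\sum_{i=1}^NA_{i,x_i}+B\,U(x).
$$
Every realization satisfies $L(f)\le2\kappa+2d$, which is the claimed bound. The decoder returns the unique word of $\mathcal T$ with the received codeword, when there is one.

Let $G_n$ be the law of a sum of $2n$ independent uniform unit vectors. By Fourier inversion,
$$
G_n(y)=2^{-M}\sum_v(-1)^{v\cdot y}(1-2|v|/M)^{2n}. \tag{7}
$$
Thus $G_n(y)\le G_n(0)$, and $G_n(0)$ is nonincreasing in $n$. A zero sum requires the unit vectors to form equal pairs, so
$$
G_n(0)\le(2n-1)!!\,M^{-n}\le(n/M)^n .
$$
Two words $x,x'$ at distance $t$ receive the same codeword with probability $G_{\kappa t}\big(B(U(x)+U(x'))\big)$.

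**3. Eliminating competitors.** Fix $x\in\mathcal T$. We sum this probability over $x'\in\mathcal T\setminus\{x\}$, in three ranges of $t$.

*Case $\kappa t\le M/2$.* Put $\beta=\kappa t/M$. There are at most $(eqN/t)^t\le(eq\kappa/(\theta\beta))^t$ words at distance $t$. Since $\kappa\ge27\Lambda$, we have $eq\kappa/\theta\le2^{\kappa-3}$. These words therefore contribute at most
$$
\big(2^{\kappa-3}\beta^{\kappa-1}\big)^t\le\beta^{2t}\le(\kappa t/M)^2\,4^{1-t}.
$$
The sum over $t$ is $O(\kappa^2/M^2)$.

*Case $M/2<\kappa t<M\ln d$.* Each collision has probability at most $G_{M/2}(0)\le2^{-M/2}$, and $t\le t_0:=M/(40\Lambda)$. With $\alpha=\theta/(16q)$, the number of words within distance $t_0$ of $x$ is at most
$$
\alpha^{-t_0}(1+q\alpha)^N\le2^{(\Lambda+4)t_0}e^{\theta N/16}\le2^{M/4}.
$$
This range contributes at most $2^{-M/4}$.

*Case $\kappa t\ge M\ln d$.* By Proposition 4.3, each value of $U$ is taken by at most $2^{K+1-r}$ words of $\mathcal T$. By (7) and (6), the words at distance $t$ contribute at most
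$$
2^{K+1-r}\sum_{u\in\mathbb F_2^r}G_{\kappa t}(Bu)=2^{K+1-M}\sum_{v\in\mathcal C}(1-2|v|/M)^{2\kappa t}\le\frac6{N^2}.
$$
Summing over $t\le N$ gives at most $6/N$.

For large $N$, the three ranges total at most $7/N$. Averaging over $x\sim P$ shows that some realization of the vectors $A_{i,a}$ has error probability at most $\delta+8/N$. ∎
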